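# The sampling time needed to remove Lie brackets from a stabilizing feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a driftless control system and a target with compact boundary, Fusco, Motta and Rampazzo proved that sample stabilizability by a feedback using Lie brackets of length at most $k$ is equivalent to ordinary sample stabilizability. We determine the worst-case price of this equivalence in sampling time. As in their definition, a feedback must tolerate sampling intervals of varying length. For all $k\ge2$ and $p\ge1$ we construct a $C^p$ system that a degree-$k$ feedback stabilizes with a sampling time independent of the accuracy. Along a sequence of accuracies, every stabilizing feedback of lower degree needs a sampling time at most $\exp(-(1-o(1))LT/p)$. Here $T$ is the settling time of the degree-$k$ feedback and $L$ bounds the expansion rate of the vector fields. We also prove a general upper bound on the loss, which shows that this exponent is exact. For $C^\infty$ driftless systems the loss is subexponential in $T$, at no uniform rate. For real analytic ones it does not depend on $T$.

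**Keywords.** Sample stabilizability, discontinuous feedback, Lie brackets, sampling time, free nilpotent groups.

**AMS Subject classification codes.** 93B52, 93C57, 93D15, 93B27.

## 1. Introduction

Consider a closed target $\mathcal T\subset\mathbb R^n$ with compact boundary and the control system
$$
\dot y=\sum_{i=1}^m f_i(y)\,\alpha^i,\qquad \alpha\in A:=\{\pm e_1,\dots,\pm e_m\}.\tag{1}
$$
The system is *sample stabilizable* [2] if some feedback, evaluated at sampling instants and held constant between them, brings all states at distance at most $R$ from $\mathcal T$ to distance at most $r$ and keeps them there. This must happen within a *settling time* $\mathbf T(R,r)$, with uniformly bounded overshoot, for every partition of the time axis finer than a *sampling time* $\delta(R,r)$.

Fusco, Motta and Rampazzo [4, 5] allow the feedback to select an iterated Lie bracket of length at most $k$. The corresponding commutator of flows is then executed during the next sampling interval. By [4, Thms. 3.1 and 4.2],
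$$
\boxed{\text{degree-}k\text{ stabilizability}}\iff\boxed{\text{degree-}1\text{ stabilizability}}.\tag{2}
$$
The proof passes through asymptotic controllability and a converse Lyapunov theorem, and gives no relation between the sampling times on the two sides. We ask how far (2) can be made quantitative. There are two issues.

1. *Can brackets allow slower sampling?* They can, by an arbitrarily large amount, and each additional degree can do so. For every $k\ge2$ we construct a system in $\mathbb R^{2k+4}$, which may be taken of class $C^\infty$, that has a degree-$k$ stabilizer with sampling time $1$. Every stabilizer of lower degree needs a sampling time tending to zero with $r$ faster than a function prescribed in advance (Theorem 3.1).

2. *How large can the loss be in terms of the settling time?* This is decided by the regularity of the vector fields (Theorem 4.1 and Corollary 4.2).

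To describe the second answer, suppose that a degree-$k$ stabilizer has overshoot proportional to $R$. Let $L>0$ be a one-sided Lipschitz constant of the fields $\pm f_i$, and put $T=\mathbf T(2R,c_0r)$, where $c_0>0$ depends only on the overshoot constant. Up to factors independent of $r$, an ordinary feedback achieves the following sampling times.

| Vector fields | Sampling time | Sharpness |
|---|---|---|
| $C^{p-1,1}$ | $r\,e^{-LT/p}$ | $1/p$ cannot be lowered |
| $C^\infty$ | $r\,e^{-LT/p}$ for every $p$ | no fixed rate $e^{-\gamma(T)}$ with $\gamma(T)=o(T)$ is valid |
| real analytic | $r$ | the order $r$ cannot be improved |

The first two sharpness statements remain true if brackets of length up to $k-1$ are allowed.

The known advantage of brackets concerns Lyapunov functions: a smooth degree-$k$ control Lyapunov function may exist when no smooth ordinary one does [5, 13]. On the quantitative side, the extremal aiming of Krasovskii and Subbotin [9], on which [2] builds, follows a trajectory with an error of order $\sqrt\delta\,e^{LT}$. This leads to sampling times of order $e^{-2LT}$. It also applies to systems with drift, which our method does not. Explicit sampling times in terms of a given control Lyapunov function are derived in [14], and stabilization with a sampling time independent of $r$ is studied under additional hypotheses in [6, 8]. We know of no earlier separation of the degrees by sampling time, and of no earlier sharp bound in terms of regularity.

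Our lower bound traps the state in a finite set by an arithmetic choice of the sampling instants. Lattices of reachable points are familiar from quantized control [1]. For the upper bounds we perform extremal aiming on a free nilpotent group, and transfer it to the state space by a lifting in the spirit of [10, 15]. The analytic case also uses the classical argument for finitely generated modules of vector fields [7, 11].

Section 2 recalls the definitions. Section 3 contains the lower bound and Section 4 the matching upper bounds.

### 1.1. Notation and preliminaries

We write $\mathbf d$ for the distance from $\mathcal T$, $\operatorname{co}A$ for the convex hull of $A$, and $[f,g]=Dg\,f-Df\,g$. A map is of class $C^{p-1,1}$ if its derivatives of order $p-1$ exist and are locally Lipschitz.

Throughout, $\mathcal T$ is closed with nonempty compact boundary, and $f_1,\dots,f_m$ are locally Lipschitz. In particular, the sets $\{0<\mathbf d\le R\}$ are bounded. The definitions below involve only flows, so they make sense in this generality. In [4] the fields are assumed to be of class $C^{k-1,1}$; our examples satisfy this when $p\ge k$.

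## 2. Degree-$k$ sample stabilizability

The notions in Subsection 2.1 are those of [4, Sec. 2].

### 2.1. Feedback generators and sampling processes

A *control label of degree $\ell$* is a signed iterated bracket expression in $\ell$ of the fields $f_i$, repetitions being allowed. Each label has a *word* in the letters $\pm f_i$, defined recursively:

- the word of $f_i$ is $f_i$;
- the word of $-B$ is that of $B$, read backwards with all signs changed;
- the word of $[B_1,B_2]$ is the concatenation of the words of $B_1,B_2,-B_1,-B_2$.

The length $\mathfrak s_B$ of the word is the *switch number*. The *multiflow* of $B$ of duration $t$ follows the letters of the word in order, each for the time $t/\mathfrak s_B$. We call these pieces its *legs*.

**Definition 2.1** (Scaled sampling process). A *degree-$k$ feedback generator* is a map $\mathcal V$ from $\mathbb R^n\setminus\mathcal T$ to the labels of degree at most $k$. Given an initial point and instants $0=s_0<s_1<\dots\to+\infty$, the *sampling process* $y$ follows on each *step* $[s_{j-1},s_j]$ the multiflow of $\mathcal V(y(s_{j-1}))$ of duration $s_j-s_{j-1}$. It is stopped if it reaches $\mathcal T$. For a *multirank* $\mathfrak d=(\delta_1,\dots,\delta_k)\in\mathbb R^k_{>0}$, the process is *$\mathfrak d$-scaled* if
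$$
\tfrac{k-1}{k}\,\delta_{\ell_j}\le s_j-s_{j-1}\le\delta_{\ell_j}\qquad\text{for all }j,
$$
where $\ell_j$ is the degree of $\mathcal V(y(s_{j-1}))$.

**Definition 2.2** (Degree-$k$ sample stabilizability). The generator $\mathcal V$ *stabilizes* (1), with multirank map $\mathfrak d$, overshoot $\Gamma$ and settling time $\mathbf T$, if there are functions $U$ and $\varphi$ with the following property. For $0<r<R$, every $\mathfrak d(R,r)$-scaled process with $\mathbf d(y(0))\le R$ is defined for all times and satisfies:

- (a) $\mathbf d(y(s))\le\Gamma(R)$ for all $s\ge0$;
- (b) $U(y(s))\le\varphi(r)$ for some $s\le\mathbf T(R,r)$;
- (c) if $U(y(\tau))\le\varphi(r)$ for some $\tau>0$, then $\mathbf d(y(s))\le r$ for all $s\ge\tau$.

Here $U$ is continuous, proper and positive definite on $\overline{\mathbb R^n\setminus\mathcal T}$. The functions $\Gamma$ and $\varphi$ are continuous, strictly increasing, unbounded, and zero at zero. The function $\mathbf T$ is nondecreasing in $R$ and nonincreasing in $r$.

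We call the smallest component of $\mathfrak d(R,r)$ the *sampling time*. For $k=1$ the generator is an ordinary feedback, and the steps are arbitrary in $]0,\delta(R,r)]$.

**Remark 2.3.** As observed in the proof of [4, Thm. 3.1], condition (c) forces $U\ge\varphi\circ\mathbf d$. Hence, by (b), each of the above processes enters $\{\mathbf d\le r\}$ within the time $\mathbf T(R,r)$.

### 2.2. Two quantitative hypotheses

For the upper bounds we assume a quantitative form of asymptotic controllability, with $\Gamma$ and $\mathbf T$ as in Definition 2.2 and $\Gamma(R)\ge R$.

**(C)** For $0<r<R$, every point with $0<\mathbf d\le R$ can be steered to $\{\mathbf d\le r\}$ within the time $\mathbf T(R,r)$, without leaving $\{\mathbf d\le\Gamma(R)\}$.

By Remark 2.3, a stabilizing generator of any degree yields (C) with its own settling time and overshoot, the latter increased to $\max\{\Gamma(R),R\}$ if necessary.

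We also fix a nondecreasing function $L$ with $\inf L>0$ such that

**(L)** $\ |\langle f_i(x)-f_i(y),x-y\rangle|\le L(R)\,|x-y|^2$ for all $i$ and all $x,y\in\{0<\mathbf d\le2\Gamma(R)\}$.

Local Lipschitz constants provide such a function.

## 3. Main result

**Theorem 3.1.** *Let $k\ge2$ and $p\in\{1,2,\dots\}\cup\{\infty\}$. Let $\omega,\gamma:\mathbb R_{>0}\to\mathbb R_{>0}$, with $\omega$ nondecreasing and $\gamma(t)=o(t)$ as $t\to+\infty$. Put $\mathcal T=\{0\}$ and $r_j=4^{-j^2}$ for $j\ge1$. There are vector fields $f_1,\dots,f_{k+2}$ of class $C^p$ on $\mathbb R^{2k+4}$, satisfying* (L) *with $L\equiv1$, for which the following hold.*

*(i) A degree-$k$ generator stabilizes (1) with the constant multirank $(1,\dots,1)$, overshoot $\Gamma(R)=3R$, and a settling time $\mathbf T$.*

*(ii) Let $\delta$ be the sampling time of any stabilizing generator of degree $h<k$. For every $R>0$, one has $\delta(R,r)\le\omega(r)$ for all sufficiently small $r$.*

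*(iii) For the same $\delta$, all $R,R'>0$ and all $c\in\,]0,1]$, put $T_j=\mathbf T(R',c\,r_j)$. Then $T_j\to+\infty$ and*
$$
\begin{aligned}
\delta(R,r_j)&\le\exp\big(-(1-o(1))\,T_j/p\big)&&\text{as }j\to\infty,\ \text{ if }p<\infty,\\
\delta(R,r_j)&\le\exp\big(-\gamma(T_j)\big)&&\text{for large }j,\ \text{ if }p=\infty.
\end{aligned}
$$

*Proof.* *Step 1. The vector fields.* Write $y=(x,z)\in\mathbb C^k\times\mathbb C^2$ and $x_a=|x_a|e^{\mathrm i\theta_a}$. Define
$$
\Theta_j=\{(x,0):|x_a|=r_j\ \ \forall a\},\qquad \mathcal N_j=\{x:\tfrac34r_j\le|x_a|\le\tfrac32r_j\ \ \forall a\}.
$$
Choose smooth functions $\chi_j:\mathbb C^k\to[0,1]$, equal to $1$ on $\mathcal N_j$ and supported in $\{r_j/2<|x_a|<2r_j\ \forall a\}$. Their supports are disjoint. For positive integers $N_j$, to be fixed in Step 5, set
$$
P_j=\chi_j\,(e^{\mathrm iN_j\theta_2}-1)\,e^{\mathrm i(\theta_3+\dots+\theta_k)},\qquad
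Q_j=\chi_j\prod_{a\ne2}(e^{\mathrm i(N_j+1)\theta_a}-1).
$$

Let $p_j=p$ if $p<\infty$, and $p_j=j$ otherwise. There are constants $M_j$, independent of $N_j$, such that $\|P_j\|_{C^{p_j}}+\|Q_j\|_{C^{p_j}}\le M_jN_j^{p_j}$. Put
$$
\kappa_j=\min\{2^{-j}/M_j,\ 2^{-k-1}r_j\},\qquad\varepsilon_j=\kappa_jN_j^{-p_j},\qquad P=\sum_j\varepsilon_jP_j,\qquad Q=\sum_j\varepsilon_jQ_j.
$$
Then $P$ and $Q$ are of class $C^p$ and $1$-Lipschitz.

Choose also a smooth function $b\ge0$, constant outside a ball, whose zero set is the compact set $\{0\}\cup\bigcup_j\Theta_j$. After multiplying $b$ by a small constant, the map $y\mapsto b(y)y$ is $1$-Lipschitz. We define the fields by their differential equations, omitting the coordinates that stay constant:
$$
\begin{array}{lll}
f_1:&\dot x_1=\mathrm ix_1,&\dot z_1=P(x),\\
f_2:&\dot x_2=\mathrm ix_2,&\dot z_2=Q(x),\\
f_a:&\dot x_a=\mathrm ix_a&(3\le a\le k),\\
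f_{k+1}:&\dot z=z,\\
f_{k+2}:&\dot y=-b(y)\,y.
\end{array}
$$
Rotations do not contribute to the left side of (L), so (L) holds with $L\equiv1$. Let $\mathfrak s$ be the largest switch number of a label of degree at most $k$, and put $C_k=2\pi k\mathfrak s$.

*Step 2. Lower degrees can be trapped.* Fix $j$, write $N=N_j$, and consider the finite set
$$
\Lambda_j=\{y\in\Theta_j:\ N\theta_2\in2\pi\mathbb Z,\quad(N+1)\theta_a\in2\pi\mathbb Z\ \text{ for }a\ne2\}.
$$
We claim that each label $B$ of degree less than $k$ has a number $q\in\{N,N+1\}$ with the following property. Every multiflow of $B$ that starts in $\Lambda_j$, and whose legs last a multiple of $2\pi/q$, stays in $\Theta_j$ and ends in $\Lambda_j$.

On $\Theta_j$ the fields $f_{k+1}$ and $f_{k+2}$ vanish. Moreover,

- $P=0$ if $N\theta_2\in2\pi\mathbb Z$;
- $Q=0$ if $(N+1)\theta_a\in2\pi\mathbb Z$ for at least one $a\ne2$.

For labels of degree one the claim follows at once, with $q=N$ for $\pm f_2$ and $q=N+1$ for the others.

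If $B$ has degree between $2$ and $k-1$, take $q=N$. The angle $\theta_2$ then lies in $(2\pi/N)\mathbb Z$ at the ends of all legs, so $P=0$ on each leg of $\pm f_1$. At least one field $f_a$ with $a\le k$ is absent from $B$. If $a=2$, there are no legs of $\pm f_2$. If $a\ne2$, then $\theta_a$ is constant and $Q=0$ throughout. In both cases $z$ stays zero. Each field occurs equally often with the two signs, so $x$ returns to its initial value. This proves the claim.

Now let $\mathcal V$ have degree $h<k$, and let all components of a multirank $\mathfrak d$ be at least $C_k/N$. Each interval $]\frac{h-1}{h}\delta_\ell,\delta_\ell]$ has length at least $2\pi\mathfrak s/N$, so it contains a positive multiple of $2\pi\mathfrak s_B/q$. Start in $\Lambda_j$ and choose such a duration at every step. These durations are bounded away from zero. We obtain a $\mathfrak d$-scaled process that stays forever in $\Theta_j$, where $|y|=\sqrt k\,r_j>r_j$. By Remark 2.3, the sampling time of every stabilizing generator of degree less than $k$ therefore satisfies
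$$
\delta(R,r)<C_k/N_j\qquad\text{whenever }r\le r_j\text{ and }R\ge\sqrt k\,r_j.\tag{3}
$$

*Step 3. One bracket of degree $k$ always escapes.* Let $B_2=[f_1,f_2]$ and $B_a=[f_a,B_{a-1}]$ for $3\le a\le k$. Consider the multiflow of $B_k$ of duration $t\in[\frac12,1]$, from a point with $x\in\mathcal N_j$. Its legs last a time $\tau\in[\frac1{2\mathfrak s},\frac14]$, and all the moduli $|x_a|$ stay constant. Let $\Delta_a$ be the forward difference with increment $\tau$ in the variable $\theta_a$.

On $\mathcal N_j$, the function $P$ does not depend on $\theta_1$ and $Q$ does not depend on $\theta_2$. Hence the word of $B_2$ restores $x$ and adds $\tau(-\Delta_2P,\Delta_1Q)$ to $z$. If the word of a label $B$ restores $x$ and adds $H(x)$ to $z$, then for $a\ge3$ the word of $[f_a,B]$ restores $x$ and adds $\Delta_aH(x)$. Thus $B_k$ adds
$$
\tau\,\Delta_k\cdots\Delta_3\,(-\Delta_2P,\ \Delta_1Q)
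$$
to $z$, where the product of differences is empty if $k=2$. The two components have moduli
$$
\varepsilon_j\tau\,|e^{\mathrm iN_j\tau}-1|\,|e^{\mathrm i\tau}-1|^{k-2}\qquad\text{and}\qquad\varepsilon_j\tau\,|e^{\mathrm i(N_j+1)\tau}-1|^{k-1}.
$$
They cannot both be small, because
$$
|e^{\mathrm iN_j\tau}-1|+|e^{\mathrm i(N_j+1)\tau}-1|\ge|e^{\mathrm i\tau}-1|=2\sin(\tau/2).
$$
The increment of $z$ therefore has norm at least
$$
\varepsilon_j\tau\sin^{k-1}(\tau/2)\ge2\mu\varepsilon_j,\qquad\text{where }\mu:=\tfrac1{4\mathfrak s}\sin^{k-1}\big(\tfrac1{4\mathfrak s}\big).\tag{4}
$$

*Step 4. The degree-$k$ stabilizer.* Put $\Sigma_j=\{(x,z):x\in\mathcal N_j,\ |z|<|x_1|\}$ and
$$
\mathcal V(y)=\begin{cases}B_k&\text{if }y\in\Sigma_j\text{ and }|z|<\mu\varepsilon_j,\\ f_{k+1}&\text{if }y\in\Sigma_j\text{ and }|z|\ge\mu\varepsilon_j,\\ f_{k+2}&\text{if }y\notin\bigcup_j\Sigma_j.\end{cases}
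$$
A $(1,\dots,1)$-scaled process has steps of duration in $[\frac12,1]$. It has at most three phases.

In the first phase it takes radial steps, along $f_{k+2}$, until a sampled state lies in some $\Sigma_j$.

The second phase begins with at most one step of $B_k$. During that step $|\dot z|\le2^{k-1}\varepsilon_j$, so $|z|\le2^k\varepsilon_j<|x_1|$. After it, $|z|\ge\mu\varepsilon_j$ by (4). The process then follows $f_{k+1}$ until the first sampling instant with $|z|\ge|x_1|$, at which $|z|\le e|x_1|$. Since $|x_1|\le1$, this phase lasts at most
$$
t_j:=2+\log\frac1{\mu\varepsilon_j}=p_j\log N_j+2+\log\frac1{\mu\kappa_j}.
$$

The cone $\{|z|\ge|x_1|\}$ meets no $\Sigma_j$ and is invariant under radial motion. The third phase therefore consists of radial steps forever.

The norm $|y|$ does not increase during the radial phases. During the second phase $|x|$ is constant and $|x|\le|y|\le3|x|$. Hence $|y(s)|\le3|y(s')|$ whenever $s'\le s$. This gives (a) and (c) of Definition 2.2, with $U(y)=|y|$, $\Gamma(R)=3R$ and $\varphi(r)=r/3$.

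The function $b$ is positive on the compact set $\{r/3\le|y|\le3R\}\setminus\bigcup_j\operatorname{int}\Sigma_j$. Let $\nu(R,r)>0$ be the least decrease of $|y|$ produced by following $f_{k+2}$ for the time $\frac12$ from a point of this set. Before $|y|\le r/3$, the two radial phases together last at most
$$
\mathbf T_0(R,r):=2+6R/\nu(R,r).
$$
This function does not depend on the numbers $N_j$.

On $\Sigma_j$ we have $|y|\le2kr_j$. So the second phase can start in $\Sigma_j$ before $|y|\le r/3$ only if $r_j>r/(6k)$. Thus (b) holds with
$$
\mathbf T(R,r)=\mathbf T_0(R,r)+\max\{t_j:\ r_j>r/(6k)\},\qquad\max\emptyset:=0,
$$
which has the required monotonicity. This proves (i).

*Step 5. Choice of the frequencies.* Choose the $N_j$ successively so large that $(t_j)$ is increasing and
$$
\log N_j\ge j\Big(\mathbf T_0(j,r_j/j)+2+\log\frac1{\mu\kappa_j}\Big),\qquad N_j\ge\max\Big\{C_k^2,\frac{C_k}{\omega(r_{j+1})}\Big\}.\tag{5}
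$$
Require also that $\gamma(t)\le t/(2j+2)$ for all $t\ge\log N_j$.

If $r_{j+1}<r\le r_j$ and $j$ is large, then (3) gives $\delta(R,r)\le\omega(r_{j+1})\le\omega(r)$. This is (ii).

Since $r_{j+1}/r_j\to0$, for large $j$ we have $T_j=\mathbf T_0(R',cr_j)+t_j$. By (5),
$$
p_j\log N_j\le T_j\le(p_j+1/j)\log N_j.\tag{6}
$$
For $p<\infty$, (iii) follows from (3) and (6). For $p=\infty$, (6) gives
$$
\gamma(T_j)\le\tfrac12\log N_j\le\log(N_j/C_k),\tag{7}
$$
and (3) again yields (iii). ∎

**Remark 3.2.** Step 2 also defeats controllers with memory, since it chooses the duration after seeing the label. The durations can be taken within $C_k/N_j$ of $\delta_\ell$, so a very small irregularity of the clock suffices. The advantage of $B_k$ comes from the equal lengths of the legs within one step. We make no claim about exactly periodic sampling.

**Remark 3.3.** The stabilizer in (i) also regulates a positive definite cost, in the sense of [4, Def. 2.10]. Take $l(y,a)=l_0(|y|)$, where $l_0\le1$ is Lipschitz, nondecreasing, positive away from $0$, and satisfies $l_0(2^{1-i})\le2^{-i}/\mathbf T(1,2^{-i})$ for $i\ge1$.

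If $|y(0)|\le1$, the cost paid in $\{2^{-i}<|y|\le2^{1-i}\}$ is at most $2^{-i}$. The total cost is therefore at most $6|y(0)|$ when $|y(0)|\le\frac13$, and at most $\mathbf T(R,1)+2$ when $|y(0)|\le R$ and $R>1$. So it is bounded by $w(|y(0)|)$, for a continuous, increasing, unbounded $w$ with $w(v)=O(v)$ at $0$. The function $w(v_1)(1+e^{-v_2})$ is then an integral-cost-bound function, with the sequence $u_i=2^{-i}$.

## 4. Comparing degree $k$ with degree one

We now show that Theorem 3.1 describes the worst possible case. Given $\Gamma$ as in (C), put
$$
\varphi(r)=\tfrac14\,\Gamma^{-1}(r/3),\qquad\rho(r)=\varphi(\varphi(r)).
$$
If $\Gamma$ is linear, so is $\rho$.

**Theorem 4.1.** *Assume* (C) *and* (L). *In each of the following cases, a degree-$1$ generator stabilizes (1) with overshoot $2\Gamma(2R)$ and the stated sampling time. The constants $c_p(R)$ and $c(R)$ are positive and independent of $r$.*

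*(i) If the fields are of class $C^{p-1,1}$, with $1\le p<\infty$, one can take*
$$
\delta(R,r)=c_p(R)\,\rho(r)\,\exp\Big(-\frac{L(2R)\,\mathbf T(2R,\rho(r))}{p}\Big).\tag{8}
$$

*(ii) If the fields are of class $C^\infty$, a single generator admits the sampling time (8) for every $p$.*

*(iii) If the fields are real analytic, one can take $\delta(R,r)=c(R)\,\rho(r)$.*

**Corollary 4.2.** *For the system constructed in Theorem 3.1 with $p<\infty$, every $h<k$ and every $R>0$, the best sampling time of a degree-$h$ stabilizer at accuracy $r_j$ is*
$$
\exp\big(-(1+o(1))\,\mathbf T(R,r_j)/p\big)\qquad\text{as }j\to\infty.
$$
*In particular, the factor $1/p$ in (8) cannot be lowered. For $C^\infty$ fields with $L\equiv1$, the exponent $\mathbf T/p$ cannot be replaced by $\gamma(\mathbf T)$ for any fixed function $\gamma(t)=o(t)$.*

*Proof.* In the example $L\equiv1$ and $\rho(r)=r/1296$. By (5), $\log(1/r_j)=o(\log N_j)$. If $p<\infty$, then (6) shows that $\mathbf T(R,r_j)$ and $\mathbf T(2R,\rho(r_j))$ both equal $(p+o(1))\log N_j$. An ordinary feedback with sampling time $\delta$ is also a degree-$h$ stabilizer with multirank $(\delta,\dots,\delta)$. The first assertion therefore follows from (3) and (8).

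If $p=\infty$, (7) shows that $c(R)\rho(r_j)e^{-\gamma(\mathbf T(2R,\rho(r_j)))}\ge N_j^{-1/2-o(1)}$. By (3), this cannot be the sampling time of a stabilizer of degree less than $k$. ∎

Theorem 4.1(iii) shows that no example satisfying Theorem 3.1(i)–(ii) with $\omega(r)=o(r)$ can be analytic. The linear order in Theorem 4.1(iii) is optimal already for $\dot y=\alpha$ on $\mathbb R$ with $\mathcal T=\{0\}$, where any feedback needs $\delta(R,r)\le2r$, except for steps that are cut short by reaching the target. To exclude that exception, take $\dot y=\alpha$ on $\mathbb R^2$ and start near $0$, off the axes.

The rest of the section proves Theorem 4.1. The discrepancy between the state and a reference trajectory is recorded by an element of a nilpotent group, up to an error of order $p+1$. The feedback acts on that element.

### 4.1. A feedback on the free nilpotent group

Let $\mathbb A$ be the algebra of polynomials in noncommuting variables $X_1,\dots,X_m$, modulo words of length greater than $p$. Write its elements as $g=\sum_Ig_IX_I$, and give it the Euclidean norm $|\cdot|$ in which the words are orthonormal. Identify $a\in\mathbb R^m$ with $\sum a^iX_i$. Then $|ga|\le|g|$ for $a\in\operatorname{co}A$. Let $\mathfrak g$ be the Lie algebra generated by the $X_i$, and let $G=\exp\mathfrak g$.

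The *signature* of a bounded measurable control $\eta:[0,t]\to\mathfrak g$ is the value at $t$ of the solution of $\dot g=g\eta$, $g(0)=1$. Let $\|g\|$ be the least duration of a $\operatorname{co}A$-valued control with signature $g$. We use these standard facts [3, Sec. 7.5]:

- $G$ is closed in $\mathbb A$;
- $\|g\|$ is finite and attained, $\|g^{-1}\|=\|g\|$, and $\|gh\|\le\|g\|+\|h\|$;
- $\|\cdot\|$ is continuous and has compact sublevel sets.

In [3] the controls lie in the Euclidean ball. Using $\operatorname{co}A$ changes $\|\cdot\|$ by a bounded factor and preserves these properties.

**Lemma 4.3.** *There are a continuous function $\psi$ on $G$ with $0\le\psi\le\|\cdot\|$, and a number $\vartheta\in\,]0,1]$, with the following properties. The set $\Omega=\{\psi\le3\}$ is compact and contained in $\{\|g\|\le4\}$. For every $g\in\Omega$ with $\|g\|>1$ there is $a(g)\in A$ such that*
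$$
\psi(ge^{ta(g)})\le\psi(g)-t/2\qquad\text{for }0\le t\le\vartheta.
$$

*Proof.* We use the inf-convolution argument of [2]. For $K\ge3$ put
$$
\psi(g)=\min_{h\in G}\big(\|h\|+K|g-h|^2\big).
$$
This function is continuous and bounded by $\|g\|$. If $g\in\Omega$ and $h$ is a minimizer, then $\|h\|\le3$ and $|g-h|^2\le3/K$. By uniform continuity, we can fix $K$ so large that $\big|\|g\|-\|h\|\big|\le\frac18$ for all such pairs. Then $\|g\|\le4$ and
$$
K|g-h|^2=\psi(g)-\|h\|\le\tfrac18.
$$

Suppose $\|g\|>1$. Running an optimal control for $h$ backwards gives a curve with $h(0)=h$, $\dot h=h\eta$, $\eta\in\operatorname{co}A$, and $\|h(t)\|\le\|h\|-t$ for $t\le\frac12$. Choose $a=a(g)\in A$ minimizing $\langle g-h,ga\rangle$, and put $g(t)=ge^{ta}$. With a uniform constant $C$,
$$
\frac d{dt}|g(t)-h(t)|^2\le2\langle g-h,\,ga-h\eta(t)\rangle+Ct\le2\langle g-h,(g-h)\eta(t)\rangle+Ct\le2|g-h|^2+Ct.
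$$
Using $h(t)$ in the definition of $\psi(g(t))$ gives $\psi(g(t))\le\psi(g)-t+t/4+CKt^2/2$. Take $\vartheta=\min\{\frac12,\frac1{2CK}\}$. ∎

### 4.2. Lifting the system

Fix $\bar R>0$, a closed ball $\mathcal B\supset\{0<\mathbf d\le2\Gamma(\bar R)\}$, and a larger concentric closed ball $\mathcal B'$. Multiply the fields by a smooth, compactly supported function equal to $1$ near $\mathcal B'$. This does not affect trajectories in $\mathcal B'$.

For a Lie polynomial $\xi$ of degree at most $p$, let $\xi^\sigma$ be the vector field obtained by substituting $\sigma f_i$ for $X_i$. We treat two cases together.

*Case (F): the fields are of class $C^{p-1,1}$.* Controls take values in $\operatorname{co}A$, and $D(x,y):=|x-y|$.

*Case (A): the fields are analytic near $\mathcal B'$.* Choose $p$ so that, near $\mathcal B'$, every iterated bracket is a combination with smooth coefficients of the brackets $Y_1,\dots,Y_d$ of length at most $p$.

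Such a $p$ exists by the following classical argument [11]. The ring of analytic germs is Noetherian. So near each point, for some $q$, the brackets of length $q+1$ belong to the module generated by the shorter ones. This module is then stable under bracketing with the $f_i$, and contains all brackets on the same neighbourhood. Compactness and a partition of unity give $p$.

In case (A), controls take values in the unit ball of $\mathfrak g$. We let $D(x,y)\in[0,+\infty]$ be the least time needed to go from $x$ to $y$ along $\dot z=\xi(t)^1(z)$ with such a control $\xi$.

In both cases $D$ is symmetric and satisfies the triangle inequality. It is also lower semicontinuous, because the control sets are convex and compact. A *lifted trajectory* is a solution $(y,g)$ of
$$
\dot y=\eta(t)^\sigma(y),\qquad\dot g=g\,\eta(t)
$$
for some control $\eta$.

**Lemma 4.4.** *There are $C_0\ge1$ and $\sigma_0\in\,]0,1]$, depending on $\bar R$ and $p$, such that $|f_i|\le C_0$, $|x-y|\le C_0D(x,y)$, and the following holds for $0<\sigma\le\sigma_0$. There is a continuous map $Z:\mathbb R^n\times\{\|g\|\le4\}\to\mathbb R^n$ with*
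$$
Z(y,1)=y,\qquad|Z(y,g)-y|\le C_0\sigma.
$$
*Every lifted trajectory on $[0,t]$ with $t\le3$, $y(0)\in\mathcal B$ and $\|g(\cdot)\|\le4$ satisfies*
$$
D\big(Z(y(t),g(t)),\,Z(y(0),g(0))\big)\le C_0\,\sigma^{p+1}t.\tag{9}
$$

*Proof.* In each case we define homeomorphisms $\Phi_g$ of $\mathbb R^n$ and set $Z(y,g)=\Phi_g^{-1}(y)$. Only (9) will need proof.

*Case (F).* For $I=(i_1,\dots,i_q)$ put $F_I=f_{i_1}\cdots f_{i_q}\,\mathrm{id}$, the fields acting as derivations, and put $F_\emptyset=\mathrm{id}$. For $1\le|I|\le p$ these maps are bounded and Lipschitz. Define
$$
\Phi_g(z)=\sum_{|I|\le p}\sigma^{|I|}g_IF_I(z).
$$
The map $\Phi_g-\mathrm{id}$ has supremum norm and Lipschitz constant $O(\sigma)$. For small $\sigma$, therefore, $\Phi_g$ has a $2$-Lipschitz inverse that depends continuously on $g$.

Let $v$ be the point reached from $z$ along $\dot y=\beta^\sigma(y)$, where $\beta$ is a control of duration at most $4$ with signature $g$. Iterating the fundamental theorem of calculus gives the Chen–Fliess expansions
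$$
v=\Phi_g(z)+O(\sigma^{p+1}),\qquad f_i(v)=\sum_{|I|\le p-1}\sigma^{|I|}g_IF_{Ii}(z)+O(\sigma^p).\tag{10}
$$

Put $z_0=Z(y(0),g(0))$ and $w(t)=\Phi_{g(t)}(z_0)$. Since $\dot g_{Ii}=g_I\eta^i$, (10) yields $\dot w=\eta^\sigma(w)+O(\sigma^{p+1})$. Also $w(0)=y(0)$, so Gronwall's inequality gives $|w(t)-y(t)|\le C\sigma^{p+1}t$. Applying $\Phi_{g(t)}^{-1}$ proves (9).

*Case (A).* Put $\xi=\log g$ and $W=\xi^\sigma$, and let $\Phi_g=e^W$ be the time-one flow of $W$. For small $\sigma$, all the points considered below lie in $\mathcal B'$. Denote pullback of vector fields by a star. Differentiating $y=e^W(z)$, where $z(t)=Z(y(t),g(t))$, gives
$$
\dot z=\Big((e^W)^*\eta^\sigma-\int_0^1(e^{sW})^*\dot\xi^\sigma\,ds\Big)(z).\tag{11}
$$
On the group, computing $\dot g\,g^{-1}$ in two ways gives
$$
e^{\operatorname{ad}\xi}\eta-\int_0^1e^{s\operatorname{ad}\xi}\dot\xi\,ds=0\qquad\text{in }\mathfrak g.\tag{12}
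$$

Expand the pullbacks in (11) by Taylor's formula to order $p-1$, with integral remainder, using $\frac d{ds}(e^{sW})^*Y=(e^{sW})^*[W,Y]$. By (12), all terms containing at most $p$ of the fields $\sigma f_i$ cancel. What remains is a finite sum of terms $Y(z)$ and of integrals of terms $((e^{sW})^*Y)(z)$. In these terms $Y$ is a bracket of bounded length and the coefficient is $O(\sigma^{p+1})$.

Each such $Y$ is a combination of $Y_1,\dots,Y_d$ with bounded coefficients, and so is each $[W,Y_b]$. As in [7], the vectors $u_b(s)=((e^{sW})^*Y_b)(z)$ therefore solve a linear system $u_b'=\sum_{b'}c_{bb'}(s)u_{b'}$ with bounded scalar coefficients. Hence they are bounded combinations of the vectors $u_b(0)=Y_b(z)$. It follows that
$$
\dot z=\sigma^{p+1}\sum_bv_b(t)\,Y_b(z)
$$
with uniformly bounded measurable $v_b$. This proves (9). ∎

### 4.3. Crossing one shell

**Proposition 4.5.** *There is $c>0$, depending on $\bar R$ and $p$, with the following property. For $0<R\le\bar R$, put $S=\mathbf T(R,R/4)$ and*
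$$
\sigma=cR\,e^{-L(R)S/p}\ \text{ in case (F)},\qquad\sigma=cR\ \text{ in case (A)}.
$$
*Then $\sigma\le1$, and there are a set $O$ and a function $V:O\to[0,8S+14]$ such that:*

*(i) $\{R/2\le\mathbf d\le R\}\subset O\subset\{0<\mathbf d\le2\Gamma(R)\}$;*

*(ii) for every $y\in O$ with $\mathbf d(y)>R/2$ there is a constant control in $A$ whose trajectory from $y$ satisfies $y(s)\in O$ and $V(y(s))\le V(y)-s$ for $0\le s\le\vartheta\sigma$.*

*Proof.* *Step 1. Definition of $O$ and $V$.* Write $L=L(R)$, $J=\lceil S/\sigma\rceil$ and $\varepsilon=C_0\sigma^{p+1}$. For $0\le j\le J$, let $\mathcal K_j$ be the set of points that a $\operatorname{co}A$-valued control steers to $\{\mathbf d=R/4\}$ within the time $j\sigma$, without leaving $\{R/4\le\mathbf d\le\Gamma(R)\}$. These sets are compact. By (C), $\mathcal K_J\supset\{R/2\le\mathbf d\le R\}$.

Define the tolerances
$$
E_j=\frac{8\varepsilon}{L\sigma}\big(e^{L\sigma(J-j)}-1\big)\ \text{ in case (F)},\qquad E_j=9\varepsilon\ \text{ in case (A)}.
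$$
In case (F) they satisfy
$$
E_{j-1}\ge e^{L\sigma}E_j+8\varepsilon.\tag{13}
$$
For $c$ small, uniformly in $R\le\bar R$, we have
$$
\sigma\le\sigma_0,\qquad e^{L\sigma}\le2,\qquad C_0\sigma\le R/100,\qquad C_0E_j\le R/100.
$$
For the last inequality in case (F), note that $E_j\le16C_0\sigma^pe^{LS}/L=16C_0(cR)^p/L$, and recall that $L$ is bounded away from zero.

A *representation* of $y$ is a triple $(j,x,g)$, with $0\le j\le J$, $x\in\mathcal K_j$ and $g\in\Omega$, such that
$$
D(Z(y,g),x)+2\varepsilon\psi(g)\le E_j.\tag{14}
$$
Its *value* is $2\sigma(4j+\psi(g))$. Let $O$ be the set of points that have a representation, and let $V(y)$ be the least value of a representation of $y$. The minimum is attained, by compactness and lower semicontinuity. Moreover $V\le2\sigma(4J+3)\le8S+14$.

Every $y\in\mathcal K_J$ has the representation $(J,y,1)$, and (14) implies $|y-x|\le R/50$. This proves (i).

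*Step 2. If $\mathbf d(y)>R/2$, a representation of least value has $\|g\|>1$.* Suppose that $(j,x,g)$ represents $y$ and $\|g\|\le1$. The trajectory that puts $x$ in $\mathcal K_j$ needs more than the time $\sigma$ to reach $\{\mathbf d=R/4\}$. So $j\ge1$, and its position $x'$ at time $\sigma$ belongs to $\mathcal K_{j-1}$. After rescaling time, a control $\alpha:[0,1]\to\operatorname{co}A$ steers $x$ to $x'$ along $\dot y=\alpha^\sigma(y)$.

Let $\beta:[0,1]\to\operatorname{co}A$ have signature $g$. Running $\beta$ backwards takes the lifted system from $(y,g)$ to a point $(y_1,1)$. By (9) and (14),
$$
D(y_1,x)\le E_j+\varepsilon.\tag{15}
$$

In case (F), let $y_2$ be the point reached from $y_1$ with the control $\alpha$. The trajectories from $x$ and from $y_1$ stay within $R/10$ of $x$, so (L) applies and gives
$$
|y_2-x'|\le e^{L\sigma}E_j+2\varepsilon.
$$
Starting from $(y_2,1)$, run $\alpha$ backwards and then $\beta$. The lifted trajectory ends at $(y,g')$ with $\|g'\|\le2$, and (9) gives $|Z(y,g')-y_2|\le2\varepsilon$. By (13),
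$$
|Z(y,g')-x'|+2\varepsilon\psi(g')\le e^{L\sigma}E_j+8\varepsilon\le E_{j-1}.
$$

In case (A), (15) shows that $x$ is joined to $y_1$ in unit time along $\xi(t)^1$, with $|\xi(t)|\le10C_0\sigma^{p+1}$. Dividing the homogeneous components of $\xi$ by the appropriate powers of $\sigma$, we can write $\xi^1=\eta^\sigma$ with $|\eta|\le10C_0\sigma$. If $c$ is small, $\eta$ is a control and the signatures of all its initial pieces satisfy $\|\cdot\|\le1$.

Starting from $(x',1)$, run $\alpha$ backwards, then $\eta$, and then $\beta$. The lifted trajectory ends at $(y,g')$ with $\|g'\|\le3$. By (9),
$$
D(Z(y,g'),x')+2\varepsilon\psi(g')\le3\varepsilon+6\varepsilon=E_{j-1}.
$$

In both cases $(j-1,x',g')$ represents $y$. Its value is at most $2\sigma(4j-1)$, so the original representation did not have least value.

*Step 3. The feedback.* Given $y\in O$ with $\mathbf d(y)>R/2$, choose a representation $(j,x,g)$ of least value. By Step 2 we may apply the constant control $a(g)$ of Lemma 4.3. For $0\le t\le\vartheta$, the pair $(y(\sigma t),ge^{ta(g)})$ is a lifted trajectory whose second component stays in $\Omega$.

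By (9), the first term of (14) increases by at most $\varepsilon t$. By Lemma 4.3, the second decreases by at least $\varepsilon t$. Thus $(j,x,ge^{ta(g)})$ represents $y(\sigma t)$, and its value is at most $V(y)-\sigma t$. This proves (ii). ∎

### 4.4. Proof of Theorem 4.1

For $i\in\mathbb Z$, apply Proposition 4.5 to $R_i=2^{-i}$, with $\bar R=\max\{R_i,1\}$. Denote the resulting objects by $O_i$, $V_i$, $S_i$, and let $d_i\le1$ be the permitted duration $\vartheta\sigma$. Use case (F) for statement (i) and case (A) for statement (iii). For statement (ii), use case (F) and choose $p$ separately for each $i$, so that $d_i$ is at least half of its supremum over $p$.

For $y\notin\mathcal T$, define the *index* of $y$ as the largest $i$ such that
$$
y\in O_i\cup\{\mathbf d\le R_i\}.
$$
It exists because these sets lie in $\{\mathbf d\le2\Gamma(R_i)\}$. A point of index $i$ satisfies $\mathbf d(y)>R_i/2$, and so belongs to $O_i$. Assign to it the control given by Proposition 4.5(ii). This defines the feedback, independently of $R$ and $r$.

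Fix $0<r<R$ and write $\rho=\rho(r)$. Define $i_0<i_1\le i_2$ by
$$
R_{i_0}\in[R,2R[,\qquad R_{i_1}\in\,]2\varphi(r),4\varphi(r)],\qquad R_{i_2}\in\,]2\rho,4\rho].
$$
Then $3\Gamma(R_{i_1})\le r$ and $3\Gamma(R_{i_2})\le\varphi(r)$. Let $M\ge1$ bound the fields on $\{0<\mathbf d\le2\Gamma(2R)\}$. Consider a sampling process with $\mathbf d(y(0))\le R$ and steps at most
$$
\delta:=\min\Big\{\rho/M,\ \min_{i_0\le i<i_2}d_i\Big\}.
$$
For $i_0\le i<i_2$ we have $4\rho<R_i<2R$, and hence $S_i\le\mathbf T(2R,\rho)$. Only finitely many values of $\bar R$ occur, and they depend only on $R$. So $\delta$ is at least the sampling time stated in the theorem, for suitable constants.

The initial index is at least $i_0$, and there are two kinds of steps.

- A step starting with index $i\in[i_0,i_2[$ stays in $O_i$. It does not lower the index, and it decreases $V_i$ by at least its duration.
- A step starting with index at least $i_2$ stays in $\{\mathbf d\le2\Gamma(R_{i_2})+\rho\}\subset\{\mathbf d\le\varphi(r)\}$. It reaches $\mathcal T$ or ends with index at least $i_1$.

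We verify Definition 2.2 with $U=\mathbf d$ and the function $\varphi$ above. The index at sampling instants never falls below $i_0$. So the process is defined for all times and satisfies (a), with overshoot $2\Gamma(2R)$.

Until the index first becomes at least $i_2$, it is nondecreasing, and it equals $i$ for a time at most $8S_i+14$. Hence (b) holds with the settling time
$$
\sum_{i:\ 4\rho(r)<R_i<2R}(8S_i+14),
$$
which has the required monotonicity.

Finally, suppose that $\mathbf d(y(\tau))\le\varphi(r)$ and that the process has not stopped by time $\tau$. At the last sampling instant not after $\tau$ we have $\mathbf d\le\varphi(r)+\rho\le R_{i_1}$, so the index is at least $i_1$. It remains so at all later sampling instants. Every step from then on stays in $\{\mathbf d\le r\}$, which proves (c). ∎
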